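# Sampling from centered Gaussian mixtures in fixed dimension: a $\kappa^{\lfloor d^2/4\rfloor/(2d)}$ query lower bound up to logarithms, matched for $d=2$ and $d\ge 8$

Claude

*Autonomous unpublished manuscript*

## Abstract

Vacher, Chehab and Korba showed that, in fixed dimension $d$, Gaussian mixtures can be sampled with a number of queries polynomial in the radius of their means and the condition number $\kappa$ of their covariances. For centered mixtures their exponent of $\kappa$ is $4d+8$. We prove that for $d\ge2$ no algorithm can bring it below $\gamma_d=\lfloor d^2/4\rfloor/(2d)$, which is about $d/8$, when the number of components is unrestricted. The hard targets are exact Gaussian mixtures with a single mode, and the oracle may return exact derivatives of any fixed order. We also give a Metropolis sampler that knows $\kappa$, uses only values of the potential, and matches this bound up to logarithmic factors for $d=2$ and for every $d\ge8$. For $3\le d\le7$, the optimal exponent lies between $\gamma_d$ and $1$.

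## 1 Introduction

We consider the task of drawing a sample from a density $\mu\propto e^{-V}$ on $\mathbb R^d$ when the potential $V$ can only be queried pointwise. The cost of an algorithm is its number of queries. We study how this cost grows with the anisotropy of $\mu$ when $d$ is fixed.

**Log-concave distributions.** If $V$ is strongly convex and smooth with condition number $\kappa$, anisotropy costs almost nothing. In any fixed dimension $d\ge2$, $\Theta(\log\kappa)$ queries are necessary and sufficient (Chewi et al., 2023). For a single Gaussian, $O(d)$ gradient queries suffice for every $\kappa$.

**Gaussian mixtures.** Mixtures with unequal covariances need not be log-concave, or even log-smooth. Vacher et al. (2025) illustrate this with two centered components, and give a reverse diffusion sampler that nevertheless handles all Gaussian mixtures. For centered components with covariances between $I_d$ and $\kappa I_d$, their bound is $\tilde O(\kappa^{4d+8})$ at constant accuracy. Existing lower bounds do not say how much of this is needed, for three reasons.

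1. Their hard targets are single Gaussians, or are not Gaussian mixtures at all.
2. Bounds that are exponential in $d$ use potentials that coincide outside a small hidden region. Gaussian mixtures are analytic, so every component affects the exact answer to every query.
3. Those bounds hide a mode. A centered mixture has only one mode, at a known location.

*In fixed dimension, what power of $\kappa$ does it take to sample from a centered Gaussian mixture?*

**Our contributions.** Let

$$\gamma_d=\frac{\lfloor d^2/4\rfloor}{2d},$$

which equals $d/8$ for even $d$ and $d/8-1/(8d)$ for odd $d$. First, for every $d\ge2$ we prove that $\tilde\Omega(\kappa^{\gamma_d})$ queries are necessary for centered mixtures with arbitrarily many components, even with exact derivatives of any fixed order. Anisotropy alone therefore forces a polynomial whose degree is linear in $d$. Second, we show that when $\kappa$ is known, $\tilde O(\kappa^{\gamma_d})$ evaluations of $V$ suffice for $d=2$ and $d\ge8$. For $3\le d\le7$ we fall short of a match, and our upper bound is $\tilde O(\kappa)$.

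Section 2 reviews earlier work and Section 3 states the result. Section 4 describes the hard instances and the sampler, and Section 5 outlines their analysis. Complete proofs are in the appendices.

## 2 Related work

**Upper bounds for mixtures.** Simulated tempering samples mixtures of translates of one strongly log-concave density in time polynomial in the dimension and the other parameters, including the inverse of the smallest weight (Ge et al., 2018). This does not cover components of different shapes. The closest guarantee for such components is that of Vacher et al. (2025). When $\kappa$ is known there is also an elementary baseline. A centered mixture satisfies $\mu\le\kappa^{d/2}\mathcal N(0,\kappa I_d)$, so the independence sampler with this proposal mixes in $O(\kappa^{d/2})$ steps (Mengersen and Tweedie, 1996).

**Lower bounds from hidden regions.** Ge et al. (2018, Theorem F.1) prove a bound exponential in $d$ for potentials within $\log2$ of that of a two-component mixture with unequal variances. Chak (2024) and He and Zhang (2025) treat general log-smooth targets. For smoothness $\beta$, second moment $m_2$ and $d\ge5$, the latter obtain $(\beta m_2)^{(d-1)/2}$ up to logarithms. Zhou and Suzuki (2026b) hide mass in angular caps to get a bound linear in the log-Sobolev condition number, in growing dimension. None of these constructions stays within Gaussian mixtures.

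**Lower bounds from linear measurements.** Lower bounds for a single Gaussian (Chewi et al., 2023; Zhou and Suzuki, 2026a) do apply to mixtures, but they saturate at order $d$. Zhou and Suzuki (2026b) also use fields that are linear in a hidden Gaussian vector, and analyze adaptive queries by sequential conditioning. Our Lemma 4 uses the same standard conditioning argument. We know of no earlier lower bound for exact Gaussian mixtures in fixed dimension that is unbounded in $\kappa$.

**Borrowed tools.** Our sampler targets the sum of $e^{-V}$ and a known reference density, in the spirit of defensive mixtures (Hesterberg, 1995). Vence-Nogueira (2026) recently used a chain on such a sum, with a transport estimate, to find the sharp cost of sampling Lipschitz tilts of a Gaussian. Dilation moves appear in Liu and Sabatti (2000) and Ostmeyer (2024). The analysis uses canonical paths (Diaconis and Stroock, 1991), decomposition over components (Madras and Randall, 2002; Ge et al., 2018) and weak Poincaré inequalities (Röckner and Wang, 2001). The lower bound uses maximal-volume bases (Awerbuch and Kleinberg, 2008) and the determinant bound on online leverage scores (Abbasi-Yadkori et al., 2011; Cohen et al., 2016). The new ingredients are the hard family, the interpolation estimate of Proposition 3 and the contraction path of Proposition 6.

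## 3 Presentation of the main result and application to reverse diffusion

### 3.1 Main result

**Assumption 1 (Gaussian mixture).** *The target is a finite mixture $\mu=\sum_iw_i\,\mathcal N(m_i,\Sigma_i)$ with $\|m_i\|\le R$ and $I_d\preceq\Sigma_i\preceq\kappa I_d$. We write $\mu\in\mathcal G(\kappa,R)$.*

The number of components and their weights are unrestricted, as in Vacher et al. (2025). Taking the lower bound on the eigenvalues to be $1$ is a choice of units. We call $\mathcal G(\kappa,0)$ the class of centered mixtures.

**Assumption 2 (Exact oracle).** *The potential $V$ equals $-\log\mu$ up to an unknown additive constant. A query of order $q$ at $x$ returns the exact partial derivatives of $V$ at $x$ of orders $0,\dots,q$.*

Algorithms know $d$, $\kappa$ and $R$. They may be randomized and adaptive, and computation between queries is free. We count queries in the worst case and write $\hat p$ for the law of the output. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of logarithms that depend on $d$ and $q$.

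**Theorem 1 (Main result, informal).** *Fix $d\ge2$ and $q\ge0$. Sampling every $\mu\in\mathcal G(\kappa,0)$ to a fixed total variation error in $(0,1)$ takes*

- *$\tilde\Theta(\kappa^{\gamma_d})$ queries of order $q$ if $d=2$ or $d\ge8$;*
- *between $\tilde\Omega(\kappa^{\gamma_d})$ and $\tilde O(\kappa)$ such queries if $3\le d\le7$.*

The precise statements are Theorems 5 and 8. The latter also allows nonzero means.

| Method | Oracle | Queries on $\mathcal G(\kappa,0)$ |
|---|---|---|
| Reverse diffusion (Vacher et al., 2025) | $V$ | $\tilde O(\kappa^{4d+8})$ |
| Independence sampler | $V,\kappa$ | $O(\kappa^{d/2})$ |
| Theorem 8, $d=2$ or $d\ge8$ | $V,\kappa$ | $\tilde O(\kappa^{\gamma_d})$ |
| Theorem 8, $3\le d\le7$ | $V,\kappa$ | $\tilde O(\kappa)$ |
| Lower bound for one Gaussian (Chewi et al., 2023) | $V,\nabla V,\kappa$ | $\Omega(\min(\sqrt\kappa,d))$ |
| Theorem 5, all $d\ge2$ | any fixed order, $\kappa$ | $\tilde\Omega(\kappa^{\gamma_d})$ |

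*Table 1: Query bounds at constant accuracy. For $d=2,\dots,8$, the exponent $\gamma_d$ is $\frac14,\frac13,\frac12,\frac35,\frac34,\frac67,1$.*

**Origin of the exponent.** The following heuristic guides both proofs. Take a component with $k$ variances equal to $\kappa$ and the others equal to $1$. Its density is about $\kappa^{-k/2}$ on a slab around a $k$-dimensional subspace. A radially decreasing background of bounded mass can exceed this level only up to the radius $r$ given by $r^d\approx\kappa^{k/2}$. At that radius the slab fills a fraction $r^{-(d-k)}$ of space. Finding it should thus take $\kappa^{k(d-k)/(2d)}$ queries, which is largest for $k=\lceil d/2\rceil$.

### 3.2 Application to reverse diffusion

Vacher et al. (2025) assume $\nabla^2V\preceq\beta I_d$ and $\langle\nabla V(x),x\rangle\ge a\|x\|^2-b$. They reach expected KL error $\tilde O(\eta\beta^{d+3}(b+d)/a^2)$ with $d\eta^{-2(d+2)}$ queries. Centered mixtures satisfy these assumptions with $\beta=1$, $a=1/\kappa$ and $b=0$. In particular, the origin is their only critical point. The resulting cost for error $\epsilon$ is $\tilde O((\kappa^2/\epsilon)^{2d+4})$.

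By Theorem 5 and Pinsker's inequality, no score estimator or discretization can reduce the exponent of $\kappa$ below $\gamma_d$. Theorem 8 reaches this limit for $d=2$ and $d\ge8$, with polylogarithmic dependence on $1/\epsilon$. In the plane, $\kappa^{16}$ becomes $\kappa^{1/4}$. Unlike theirs, our sampler needs bounds on the parameters, and we analyze it only on Gaussian mixtures.

## 4 Our hard instances and our sampling algorithm

From now on, $C$ and $c$ denote positive constants that depend only on $d$ and $q$ and may change from line to line.

### 4.1 The hard instances

For a symmetric matrix $A$, write $g_A(x)=e^{-x^\top Ax/2}$, so that $g_Ag_B=g_{A+B}$. Call $g_A$ *admissible* if $\kappa^{-1}I_d\preceq A\preceq I_d$. A positive combination of admissible functions is proportional to an element of $\mathcal G(\kappa,0)$. Take $\kappa$ large and set

$$\ell=\log\kappa,\quad k=\lceil d/2\rceil,\quad r=\frac{\kappa^{k/(2d)}}{\ell^2},\quad M=\lfloor r^{d-k}\rfloor,\quad L=2\lceil\ell\rceil,\quad t_j=\frac{j}{8Mr^2}.$$

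**Lemma 2 (Well-spread subspaces).** *For large $\kappa$, there are orthogonal projections $P_1,\dots,P_M$ of rank $d-k$ such that:*

*(a) for every unit vector $\theta$, at most $L/2$ indices $j$ satisfy $\|P_j\theta\|\le1/r$;*

*(b) $\sum_{l<j}\int g_{(P_j+P_l)/4+(t_j-t_l)I_d}\le C\ell r^d$.*

The proof is in Appendix A. The hidden component will be one of the functions

$$s_j=g_{P_j/2+I_d/\kappa}=\bar v_jv_j,\qquad\text{where}\quad v_j=g_{P_j/4-t_jI_d},\quad \bar v_j=g_{P_j/4+(t_j+1/\kappa)I_d}.$$

For $S\subset[M]$ with $|S|=L$ and for $l\in[M]$, put

$$P_S=\frac1L\sum_{i\in S}P_i,\qquad\psi_{S,l}=g_{P_S/4-t_lI_d}.$$

With $\delta=M^{-L-2}\kappa^{-d/2}$, the *background family* $(\varphi_\alpha)_{\alpha\in\mathcal A}$ consists of

$$\bar v_jv_l\quad(1\le l<j\le M)\qquad\text{and}\qquad\delta\,\bar v_j\psi_{S,l}\quad(j,l\in[M],\ |S|=L).\tag{1}$$

Lemma 2(a) gives $P_S/4\succeq I_d/(8r^2)\succeq t_lI_d$. Hence every $s_j$ is admissible, and every $\varphi_\alpha$ is a positive multiple of an admissible function. An admissible function has integral at most $(2\pi\kappa)^{d/2}$, so Lemma 2(b) gives

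$$|\mathcal A|\le2M^{L+2}\le e^{C\ell^2},\qquad\sum_\alpha\int\varphi_\alpha\le C\ell r^d.\tag{2}$$

Finally, draw independent $\xi_\alpha\sim\mathcal N(0,1)$ and define

$$F_0=\sum_\alpha(\ell^2+\xi_\alpha)\varphi_\alpha,\qquad F_j=F_0+s_j\quad(j\in[M]).$$

With high probability all coefficients are positive. The hard potentials are then $V=-\log F_j$.

The shifts $t_j$ matter in odd dimension, where the kernels of $P_j$ and $P_l$ always share a line. Without the shifts, $\bar v_jv_l$ would extend to distance $\sqrt\kappa$ along that line, and the background would be too heavy. They shorten it to about $r$ for most pairs, but they leave only the pairs $l<j$ admissible.

### 4.2 The sampling algorithm

Let $\kappa,R\ge1$ and $0<\epsilon\le1/2$. For a large constant $C_0=C_0(d)$, set

$$\tau=C_0\log\frac{\kappa R}\epsilon,\qquad J=\lceil\log_2(16\tau^2R\sqrt\kappa)\rceil,\qquad\Lambda=R^d+R^2\kappa^{\gamma_d}+\kappa\,\mathbf 1_{d\ge3}.$$

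Let $B_h$ be the centered ball of radius $h$, and $|B_h|$ its volume. The reference density $Q$ is the average of the uniform densities on $B_1,B_2,B_4,\dots,B_{2^J}$.

**The Markov chain.** For $z>0$, let $\pi_z\propto e^{-V}+zQ$. From $x$, the chain stays put with probability $1/2$. It makes each of the following moves with probability $1/4$.

1. *Refresh.* Propose $y\sim Q$ and accept with probability $1\wedge\frac{\pi_z(y)Q(x)}{\pi_z(x)Q(y)}$.
2. *Dilation.* Draw $\lambda$ uniformly from $\{\exp(-2^{-i}):0\le i\le J\}$, $h$ uniformly from $\{2^i:|i|\le J\}$, and $U$ uniformly from $B_h$. With equal probabilities, do one of the following:
   - propose $y=\lambda x+U$ and accept with probability $1\wedge\lambda^d\pi_z(y)/\pi_z(x)$;
   - propose $y=(x-U)/\lambda$ and accept with probability $1\wedge\lambda^{-d}\pi_z(y)/\pi_z(x)$.

Each step uses at most one new value of $V$.

**The unknown normalization.** Let $G=\mathbb Z^d\cap B_{R+\sqrt d}$ and $K=(2\pi\kappa)^{d/2}e^{d/8}$, and compute $z_0=K\sum_{x\in G}e^{-V(x)}$. For $i=0,1,\dots,\lceil\log_2(K|G|)\rceil$ in turn, perform $\lceil\tau\rceil$ independent trials with $z=2^{-i}z_0$.

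A trial starts the chain from $Q$ and runs it for $T=\lceil C_1\tau^{d+7}\Lambda\rceil$ steps, where $C_1=C_1(d)$ is large. It accepts the final state $X$ with probability

$$\frac{e^{-V(X)}}{e^{-V(X)}+zQ(X)}.$$

The algorithm outputs the first accepted state, or the origin if there is none.

## 5 Sketch of proof of the main result

### 5.1 The lower bound

There are three steps: (i) at any small set of query points, most $s_j$ can be reproduced exactly by a small change of the background weights; (ii) the Gaussian weights mask such a change, even against adaptive queries; (iii) a correct sample nearly identifies $j$.

Given $x_1,\dots,x_N$, let $\mathsf Tf\in\mathbb R^n$ list the partial derivatives of $f$ of order at most $q$ at these points, where $n=N\binom{d+q}q$. Define

$$\Delta_j(x_1,\dots,x_N)=\inf\Big\{\|\mathbf c\|_2:\ \mathsf Ts_j=\sum_\alpha\mathbf c_\alpha\,\mathsf T\varphi_\alpha\Big\},$$

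with $\inf\emptyset=\infty$.

**Proposition 3 (Exact interpolation).** *For any $x_1,\dots,x_N\in\mathbb R^d$, at most $CN\ell^4$ indices $j$ satisfy $\Delta_j>1/\ell$.*

The proof is in Appendix B. We write $\mathsf Tv_j$ as a small combination of the vectors $\mathsf Tv_l$ with $l<j$ and the vectors $\delta\,\mathsf T\psi_{S,l}$, and then multiply by $\bar v_j$. A determinant argument does this for most $j$, at the price of the logarithm of a condition number. The difficulty is to bound that number for query points that may be arbitrarily distant or clustered. We do so by interpolating an $L$-th root of $g_{P_j/4}$ in $L$ disjoint bases and multiplying the $L$ identities.

Now consider an algorithm that makes $N$ adaptive queries of order $q$ to the function $F_j$ itself. Let $\mathbb P_j$ be the law of its transcript (random seed, queries and answers), averaged over $\xi$.

**Lemma 4 (Adaptive queries).** *For every $j\in[M]$,*

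$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\frac1{2\ell}+\mathbb P_0(\Delta_j>1/\ell).$$

The proof is in Appendix C. By (2), the component $s_j$ carries almost all the mass of $F_j$. By Lemma 2(a), the cones on which these components concentrate have little overlap. Appendix D combines these facts into the following bound.

**Theorem 5 (Lower bound).** *Fix $d\ge2$ and $q\ge0$. There are constants $C,\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. For every algorithm making at most*

$$\kappa^{\gamma_d}/(\log\kappa)^{d+5}$$

*queries of order $q$, there is a potential $V$ with $\mu\propto e^{-V}$ in $\mathcal G(\kappa,0)$ and*

$$\mathrm{TV}(\mu,\hat p)\ge1-C/\log\kappa.$$

*This mixture has at most $e^{C\log^2\kappa}$ components, one of which has weight at least $1-C/\log\kappa$.*

### 5.2 The upper bound

Again there are three steps: (i) connect each component to $Q$ by dilation moves; (ii) sum over components to bound the mixing time; (iii) extract a sample of $\mu$ from $\pi_z$. For a density $p$, let

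$$\mathcal D_p(f)=\sum_{\lambda,h}\frac1{|B_h|}\iint_{\|y-\lambda x\|\le h}(f(x)-f(y))^2\,\big(p(x)\wedge p(y)\big)\,dx\,dy,$$

where $\lambda$ and $h$ range over the values used by the chain. Write $Qf=\int f\,dQ$.

**Proposition 6 (One component).** *Let $p=\mathcal N(m,\Sigma)$ with $\|m\|\le R$ and $I_d\preceq\Sigma\preceq\kappa I_d$. For every bounded measurable $f$,*

$$\int(f-Qf)^2dp\le C\tau^{d+4}\Lambda\,\big(\mathcal D_p(f)+\mathrm{Var}_Q(f)\big)+4e^{-\tau}\|f\|_\infty^2.$$

The proof is in Appendix E. Let $\sigma_1\ge\dots\ge\sigma_d$ be the standard deviations of $p$. For each $i$ in turn, we contract the $i$ longest axes by the factor $(\sigma_i/\sigma_{i+1})^{1-i/d}$. This costs a factor $(\sigma_i/\sigma_{i+1})^{i(d-i)/d}$ in density relative to $p$. The anisotropy that remains costs the same factor relative to $Q$. Both products over $i$ are at most $\kappa^{\gamma_d}$. The extra term $\kappa$ in $\Lambda$ comes from the small steps needed to hold the other axes fixed.

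**Lemma 7 (Mixing).** *Let $\mu\in\mathcal G(\kappa,R)$ and $z\ge Z_V:=\int e^{-V}$. After $T$ steps from $Q$, the law of the chain is within $3e^{-\tau/2}$ of $\pi_z$ in total variation.*

This lemma and the next theorem are proved in Appendix F.

**Theorem 8 (Upper bound).** *Fix $d\ge2$, and let $\kappa,R\ge1$ and $0<\epsilon\le1/2$. For every $\mu\in\mathcal G(\kappa,R)$, the algorithm of Section 4.2 achieves $\mathrm{TV}(\mu,\hat p)\le\epsilon$ with at most*

$$C\big(R^d+R^2\kappa^{\gamma_d}+\kappa\,\mathbf 1_{d\ge3}\big)\log^{d+9}(\kappa R/\epsilon)$$

*evaluations of $V$. A variant achieves $\mathrm{KL}(\mu\,\|\,\hat p)\le\epsilon$ within the same bound.*

Theorem 1 follows by taking $R=1$, since $\gamma_d\ge1$ for $d\ge8$.

## 6 Conclusion

Unequal covariances force a query complexity of degree about $d/8$ in $\kappa$, even for exact mixtures with one known mode. We determined the degree for centered mixtures when $d=2$ or $d\ge8$. The cases $3\le d\le7$ remain open, because there the local motion of our sampler can cost more than the search for the components. We make no optimality claim about the dependence on $R$ or $\epsilon$, and our lower bound does not cover mixtures with a bounded number of components.

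## A Proof of Lemma 2

Draw the $P_j$ independently from the rotation-invariant law on projections of rank $d-k$. For a unit vector $\theta$, the variable $\|P_j\theta\|^2$ has law $\mathrm{Beta}(\frac{d-k}2,\frac k2)$. Hence

$$\mathbb P(\|P_j\theta\|\le t)\le Ct^{d-k}\qquad(t>0).\tag{3}$$

**Property (a).** Take a $1/r$-net of the unit sphere with at most $(3r)^d$ points. If (a) fails, some net point $\theta'$ has $\|P_j\theta'\|\le2/r$ for at least $L/2=\lceil\ell\rceil$ indices. By (3) and $M\le r^{d-k}$, this has probability at most

$$(3r)^d\,\frac{\big(CM(2/r)^{d-k}\big)^{\lceil\ell\rceil}}{\lceil\ell\rceil!}\le\frac{e^{C\ell}}{\lceil\ell\rceil!},$$

which tends to zero as $\kappa\to\infty$.

**Property (b).** Again by (3),

$$\mathbb E\,g_{P_j/4}(x)=\int_0^\infty\mathbb P(\|P_jx\|^2\le8s)\,e^{-s}\,ds\le C(1+\|x\|)^{-(d-k)}.$$

For $l<j$ and $t=t_j-t_l\in[1/(8Mr^2),1]$, independence gives

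$$\mathbb E\int g_{(P_j+P_l)/4+tI_d}\le C\int(1+\|x\|)^{-2(d-k)}e^{-t\|x\|^2/2}dx\le\begin{cases}C\ell,&d\text{ even},\\ Ct^{-1/2},&d\text{ odd}.\end{cases}$$

Here we used that $2(d-k)$ equals $d$ in the first case and $d-1$ in the second.

For even $d$, the sum over pairs is at most $C\ell M^2\le C\ell r^d$. For odd $d$, it is at most $Cr\sum_{l<j}\sqrt{M/(j-l)}\le CrM^2\le Cr^d$. By Markov's inequality, (b) holds with probability at least $1/2$ for a suitable $C$. So (a) and (b) hold together for some choice of projections. ∎

## B Proof of Proposition 3

We may assume $N\ge1$ and $Ln<M$, since the claim is trivial when $Ln\ge M$. We use two elementary facts.

- **(F1)** By the Leibniz rule, $\mathsf Tf=\mathsf T\tilde f$ and $\mathsf Tg=\mathsf T\tilde g$ imply $\mathsf T(fg)=\mathsf T(\tilde f\tilde g)$.
- **(F2)** If vectors $e_a$ span a Euclidean space $H$ and $\Gamma=\sum_ae_ae_a^\top$ on $H$, then $y^\top\Gamma^{-1}y=\min\{\|\mathbf c\|_2^2:y=\sum_a\mathbf c_ae_a\}$ for every $y\in H$.

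**Step 1: a representation with bounded coefficients.** Let $u_j=g_{P_j/(4L)}$, so that $v_j=u_j^L\,g_{-t_jI_d}$. We choose disjoint sets $S_1,\dots,S_L\subset[M]$ in turn. At stage $i$, consider the vectors $\mathsf Tu_j$ whose indices have not yet been chosen. Among the bases of their span formed from these vectors, take one of maximal volume, and let $S_i$ be its index set.

Each $S_i$ has at most $n$ elements. So the set $\mathcal J$ of indices never chosen has size at least $M-Ln$.

Fix $j\in\mathcal J$. For each $i$, Cramer's rule and maximality of the volume give

$$\mathsf Tu_j=\sum_{l\in S_i}b_{il}\,\mathsf Tu_l,\qquad|b_{il}|\le1.$$

Multiply these $L$ identities together, and then by $g_{-t_jI_d}$, using (F1). Since the $S_i$ are disjoint, each product involves $L$ distinct indices. Therefore

$$\mathsf Tv_j=\sum_{l_1\in S_1,\dots,l_L\in S_L}b_{1l_1}\cdots b_{Ll_L}\ \mathsf T\psi_{\{l_1,\dots,l_L\},\,j}.\tag{4}$$

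This sum has at most $n^L$ terms, indexed by distinct sets, with coefficients in $[-1,1]$.

**Step 2: small coefficients for most indices.** Let $H\subset\mathbb R^n$ be the span of all the $\mathsf T\psi_{S,l}$. By (4), $y_j:=\mathsf Tv_j$ lies in $H$ for $j\in\mathcal J$. Define positive definite operators on $H$ by

$$\Gamma_0=\delta^2\sum_{S,l}(\mathsf T\psi_{S,l})(\mathsf T\psi_{S,l})^\top,\qquad\Gamma_j=\Gamma_0+\sum_{l\in\mathcal J,\ l\le j}y_ly_l^\top.$$

By (4) and (F2), $y_j^\top\Gamma_0^{-1}y_j\le n^L/\delta^2$ for $j\in\mathcal J$. Hence $\Gamma_M\preceq(1+Mn^L/\delta^2)\Gamma_0$.

Put $\rho_j=y_j^\top\Gamma_{j-1}^{-1}y_j$. For $j\in\mathcal J$ we have $\det\Gamma_j=(1+\rho_j)\det\Gamma_{j-1}$, so

$$\sum_{j\in\mathcal J}\log(1+\rho_j)=\log\frac{\det\Gamma_M}{\det\Gamma_0}\le n\log\Big(1+\frac{Mn^L}{\delta^2}\Big)\le Cn\ell^2.$$

The last inequality uses $n\le M\le e^{C\ell}$, $L\le C\ell$ and the definition of $\delta$. Since $\log(1+\ell^{-2})\ge\ell^{-2}/2$, at most $Cn\ell^4$ indices in $\mathcal J$ have $\rho_j>\ell^{-2}$.

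**Step 3: multiplication by $\bar v_j$.** For $j\in\mathcal J$, (F2) gives coefficients of total squared norm $\rho_j$ such that

$$\mathsf Tv_j=\sum_{l\in\mathcal J,\ l<j}\mathbf c_l\,\mathsf Tv_l+\sum_{S,l}\mathbf c_{S,l}\,\delta\,\mathsf T\psi_{S,l}.$$

By (F1),

$$\mathsf Ts_j=\sum_{l\in\mathcal J,\ l<j}\mathbf c_l\,\mathsf T(\bar v_jv_l)+\sum_{S,l}\mathbf c_{S,l}\,\mathsf T(\delta\,\bar v_j\psi_{S,l}).$$

Every function on the right belongs to the family (1), so $\Delta_j^2\le\rho_j$. Thus at most $Ln+Cn\ell^4\le CN\ell^4$ indices have $\Delta_j>1/\ell$. ∎

## C Proof of Lemma 4

By conditioning on the seed, we may take the algorithm to be deterministic. Reveal its $n$ scalar answers one at a time. The $i$-th answer is $\mathsf L_iF$, where $\mathsf L_i$ is a partial derivative at a point and is determined by the earlier answers.

Put $e_i=(\mathsf L_i\varphi_\alpha)_\alpha$ and $b_i=\mathsf L_is_j$. After subtracting the known term $\ell^2\sum_\alpha\mathsf L_i\varphi_\alpha$, the answer is

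$$Y_i=\langle e_i,\xi\rangle+\vartheta b_i,$$

where $\vartheta=0$ under $\mathbb P_0$ and $\vartheta=1$ under $\mathbb P_j$.

Stop the algorithm just before it sees $Y_i$ if the system $\{\langle e_a,\mathbf c\rangle=b_a:a\le i\}$ has no solution of norm at most $1/\ell$. This rule depends only on earlier answers. Constraints only accumulate, so the stop occurs exactly when the full run has $\Delta_j>1/\ell$.

Before the stop, let $\mathbf c^{(i)}$ be the minimum-norm solution, with $\mathbf c^{(0)}=0$. Write $e_i=\sum_{a<i}\beta_ae_a+e_i'$, with $e_i'$ orthogonal to $e_1,\dots,e_{i-1}$. Then

$$Y_i-\sum_{a<i}\beta_aY_a=\langle e_i',\xi\rangle+\vartheta\langle e_i',\mathbf c^{(i)}\rangle.$$

Under either hypothesis, given the past, the projection of $\xi$ onto $\{e_1,\dots,e_{i-1}\}^\perp$ is a standard Gaussian on that space. This follows by induction, because each answer reveals at most one further orthogonal coordinate of $\xi$.

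If $e_i'=0$, the next answer is the same function of the past under both hypotheses, and $\mathbf c^{(i)}=\mathbf c^{(i-1)}$. Otherwise its two conditional laws are Gaussians with equal variance, and their KL divergence is

$$\frac{\langle e_i',\mathbf c^{(i)}\rangle^2}{2\|e_i'\|^2}=\frac{\|\mathbf c^{(i)}\|^2-\|\mathbf c^{(i-1)}\|^2}2.$$

This equality holds because $\mathbf c^{(i)}\in\mathrm{span}(e_1,\dots,e_i)$ and its projection onto $\mathrm{span}(e_1,\dots,e_{i-1})$ is $\mathbf c^{(i-1)}$.

By the chain rule, the stopped transcripts have KL divergence at most $1/(2\ell^2)$. By Pinsker's inequality, they can be coupled to agree except with probability $1/(2\ell)$. If they agree and the run under $\mathbb P_0$ is not stopped, then the full transcripts agree. ∎

## D Proof of Theorem 5

Where $F>0$, the derivatives of $F$ up to order $q$ determine those of $-\log F$. So the given algorithm can be run with an oracle for $F$. If it sees a nonpositive value, we let it use the origin for its remaining queries and for its output. We may assume that it makes exactly $N=\lfloor\kappa^{\gamma_d}\ell^{-d-5}\rfloor$ queries.

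Call its output $\hat X$, and define the cones

$$\mathcal C_j=\{x\ne0:\|P_jx\|\le\|x\|/r\}.$$

**The output rarely lies in the right cone.** By Lemma 2(a), each point lies in at most $L/2$ cones. Lemma 4 and Proposition 3 give

$$\frac1M\sum_j\mathbb P_j(\hat X\in\mathcal C_j)\le\frac L{2M}+\frac1{2\ell}+\frac{CN\ell^4}M\le\frac C\ell,$$

where we used $M\ge\frac12\kappa^{\gamma_d}\ell^{-d}$.

Let $\Omega=\{\max_\alpha|\xi_\alpha|<\ell^2\}$. By (2), $\mathbb P(\Omega^c)\le2e^{C\ell^2-\ell^4/2}\le1/2$ for large $\kappa$. Conditioning on $\Omega$ at most doubles the average above. So there are $j$ and $\xi\in\Omega$ for which the output law on $V=-\log F_j$ satisfies $\hat p(\mathcal C_j)\le C/\ell$.

**The target concentrates on that cone.** For this $\xi$ all weights are positive, so $\mu\propto F_j$ belongs to $\mathcal G(\kappa,0)$. It has at most $e^{C\ell^2}$ components. By (2) and $d\ge2$,

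$$\int F_0\le C\ell^3r^d\le C\kappa^{k/2}/\ell,\qquad\text{while}\qquad\int s_j\ge\kappa^{k/2}.$$

Thus the component $s_j$ has weight at least $1-C/\ell$.

Let $X$ be drawn from this component. Since $\mathbb E\|P_jX\|^2\le2d$, we have $\mathbb P(\|P_jX\|>\ell)\le2d/\ell^2$. Along a unit vector of $\ker P_j$, the coordinate of $X$ has law $\mathcal N(0,\kappa)$. Hence $\mathbb P(\|X\|<r\ell)\le r\ell/\sqrt\kappa\le1/\ell$. Outside these two events, $X\in\mathcal C_j$.

It follows that $\mu(\mathcal C_j)\ge1-C/\ell$, and so $\mathrm{TV}(\mu,\hat p)\ge1-C/\ell$. ∎

## E Proof of Proposition 6

By rotation invariance we may assume $\Sigma=D_0^2$, where $D_0=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ and $\sqrt\kappa\ge\sigma_1\ge\dots\ge\sigma_d\ge1$. Let $E_s=\{x:\|D_0^{-1}(x-m)\|\le s\}$. For $C_0$ large enough we have $\tau\ge2$, $J\le C\tau$ and $p(E_{\tau-1}^c)\le e^{-\tau}$.

**The path.** Let $h$ be the power of two in $(\sigma_d/(2\tau),\sigma_d/\tau]$. For $1\le i<d$, put $\eta_i=\log(\sigma_i/\sigma_{i+1})$. Let $n_i$ be the smallest power of two that is at least $2(R+\tau\sigma_{i+1})/h$, and let $\lambda_i=e^{-1/n_i}$. Then

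$$1\le n_i\le8\tau^2(R+\sigma_{i+1}/\sigma_d)\le2^J,$$

so $(\lambda_i,h)$ is one of the pairs used by the chain.

We define diagonal matrices $D_0,D_1,\dots,D_{t_*}$ in stages $i=1,\dots,d-1$. Stage $i$ has $\lfloor n_i(1-i/d)\eta_i\rfloor$ steps. Each step multiplies the first $i$ diagonal entries by $\lambda_i$ and leaves the others unchanged.

Let $W$ be a standard Gaussian vector conditioned on $\|W\|\le\tau$. Let $U_0,U_1,\dots$ be uniform on $B_{h/4}$, with all these variables independent. Set

$$Y_t=m+D_tW+U_t,\qquad\chi_t=\det D_0/\det D_t,$$

and let $\nu_t$ be the density of $Y_t$.

**Density bounds.** Since $D_t\preceq D_0$, the law of $m+D_tW$ is supported on $E_\tau$ and has density at most $2\chi_tp$. If $x\in E_\tau$ and $\|x'-x\|\le h$, then $\|D_0^{-1}(x'-x)\|\le1/\tau$, so $|\log p(x')-\log p(x)|\le2$. Convolving with the law of $U_t$ therefore gives

$$\nu_t\le C\chi_t\,p,\qquad\nu_t\le C/\det D_t,\qquad\nu_0\ge e^{-2}p\ \text{ on }E_{\tau-1}.\tag{5}$$

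**One step.** Suppose that step $t\to t+1$ belongs to stage $i$. The entries of index greater than $i$ have not been changed yet. Hence

$$\|Y_{t+1}-\lambda_iY_t\|\le(1-\lambda_i)(R+\tau\sigma_{i+1})+h/2\le h.$$

Given $W$, the two points are independent, and each has density at most $1/|B_{h/4}|$. So their joint density at $(x,y)$ is at most $(\nu_t(x)\wedge\nu_{t+1}(y))/|B_{h/4}|$. By (5),

$$\mathbb E(f(Y_{t+1})-f(Y_t))^2\le C\chi_{t+1}\mathcal D_p(f).\tag{6}$$

**One stage.** We have $j(d-j)/d\le2\gamma_d$ for every integer $j$. So throughout stage $i$,

$$\log\chi_{t+1}\le\sum_{j\le i}j(1-j/d)\eta_j\le2\gamma_d\log(\sigma_1/\sigma_{i+1}).$$

The stage has at most $C\tau^3(R+\sigma_{i+1}/\sigma_d)$ steps. By (6) and Minkowski's inequality, the increment of $f(Y_t)$ over the stage has second moment at most

$$C\tau^6\Big(R^2+\frac{\sigma_{i+1}^2}{\sigma_d^2}\Big)\Big(\frac{\sigma_1^2}{\sigma_{i+1}^2}\Big)^{\gamma_d}\mathcal D_p(f).$$

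Both ratios are at least $1$, and their product is at most $\kappa$. Therefore

$$\frac{\sigma_{i+1}^2}{\sigma_d^2}\Big(\frac{\sigma_1^2}{\sigma_{i+1}^2}\Big)^{\gamma_d}\le\kappa^{\max(1,\gamma_d)}.$$

When $d=2$, the only stage has $\sigma_{i+1}=\sigma_d$, and this bound improves to $\kappa^{\gamma_2}$. Summing over the $d-1$ stages gives, in all cases,

$$\mathbb E(f(Y_0)-f(Y_{t_*}))^2\le C\tau^6\Lambda\,\mathcal D_p(f).\tag{7}$$

**The endpoint.** Write $D_{t_*}=\mathrm{diag}(a_1,\dots,a_d)$. Only stage $i$ changes the ratio of entries $i$ and $i+1$, so

$$\frac id\,\eta_i\le\log\frac{a_i}{a_{i+1}}\le\frac id\,\eta_i+1.$$

In particular $a_1\ge\dots\ge a_d=\sigma_d\ge1$, and

$$\log\frac{a_1^d}{\det D_{t_*}}=\sum_{i<d}(d-i)\log\frac{a_i}{a_{i+1}}\le\gamma_d\log\kappa+d^2.$$

The point $Y_{t_*}$ lies in $B_\varrho$, where $\varrho=R+2\tau a_1\le2^J$. On this ball, $Q\ge c/(\tau\varrho^d)$. By (5),

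$$\nu_{t_*}\le\frac{C\tau\varrho^d}{\det D_{t_*}}\,Q\le C\tau^{d+1}(R^d+\kappa^{\gamma_d})\,Q.$$

Hence

$$\mathbb E(f(Y_{t_*})-Qf)^2\le C\tau^{d+1}\Lambda\,\mathrm{Var}_Q(f).\tag{8}$$

Finally, the last inequality in (5) gives

$$\int(f-Qf)^2dp\le e^2\,\mathbb E(f(Y_0)-Qf)^2+4e^{-\tau}\|f\|_\infty^2.$$

Combining this with (7) and (8) proves the proposition, since $d+4\ge6$. ∎

## F Proof of Lemma 7 and Theorem 8

### F.1 Proof of Lemma 7

Write $\mu=\sum_iw_ip_i$ and $\pi_z=\omega\mu+(1-\omega)Q$, where $\omega=Z_V/(Z_V+z)\le1/2$.

At stationarity, accepted refresh moves from $x$ to $y$ have the symmetric density

$$\pi_z(x)Q(y)\wedge\pi_z(y)Q(x)\ge\tfrac12Q(x)Q(y).$$

For fixed $(\lambda,h)$, accepted contractions from $x$ to $y$ and accepted expansions from $y$ to $x$ both have density

$$\frac{\mathbf 1\{\|y-\lambda x\|\le h\}}{|B_h|}\,\big(\pi_z(x)\wedge\lambda^d\pi_z(y)\big).$$

So the transition kernel $\mathsf P$ is reversible. Moreover,

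$$\pi_z(x)\wedge\lambda^d\pi_z(y)\ge e^{-d}\,\omega\sum_iw_i\,\big(p_i(x)\wedge p_i(y)\big).$$

There are at most $C\tau^2$ pairs $(\lambda,h)$. Thus the Dirichlet form $\mathcal E(f)=\langle f,(I-\mathsf P)f\rangle_{\pi_z}$ satisfies

$$\mathcal E(f)\ge c\,\mathrm{Var}_Q(f)+c\,\tau^{-2}\omega\sum_iw_i\mathcal D_{p_i}(f).$$

By Proposition 6, with $A=C\tau^{d+6}\Lambda\ge1$,

$$\mathrm{Var}_{\pi_z}(f)\le\omega\sum_iw_i\int(f-Qf)^2dp_i+\mathrm{Var}_Q(f)\le A\,\mathcal E(f)+4e^{-\tau}\|f\|_\infty^2.$$

Let $f_t=\mathsf P^t(Q/\pi_z)$ be the density of the chain at time $t$ relative to $\pi_z$, and let $\mathsf v_t=\mathrm{Var}_{\pi_z}(f_t)$. Then $0\le f_t\le2$ and $\mathsf v_0\le1$. The chain is lazy, so $0\preceq\mathsf P\preceq I$ and

$$\mathsf v_t-\mathsf v_{t+1}=\langle f_t,(I-\mathsf P^2)f_t\rangle_{\pi_z}\ge\mathcal E(f_t)\ge\frac{\mathsf v_t-16e^{-\tau}}A.$$

Therefore $\mathsf v_t\le e^{-t/A}+16e^{-\tau}$. For $C_1$ large enough we have $T\ge A\tau$, and the total variation distance is at most $\frac12\sqrt{17e^{-\tau}}\le3e^{-\tau/2}$. ∎

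### F.2 Proof of Theorem 8

**Total variation.** Every mean $m_i$ lies within $\sqrt d/2$ of a point of $G$, and at that point $p_i\ge1/K$. Also $p_i\le1$ everywhere. Hence $Z_V\le z_0\le K|G|Z_V$. So one of the levels tried satisfies $Z_V\le z<2Z_V$, and all earlier levels satisfy $z\ge Z_V$.

There are at most $C\tau^2$ trials up to and including that level. By Lemma 7, replacing their final states by exact draws from the corresponding $\pi_z$ changes the output law by at most $C\tau^2e^{-\tau/2}$.

After this replacement, each such trial accepts with probability $Z_V/(Z_V+z)$, and its state has law exactly $\mu$ given acceptance. At the level with $Z_V\le z<2Z_V$, the acceptance probability exceeds $1/3$. Thus

$$\mathrm{TV}(\mu,\hat p)\le(2/3)^\tau+C\tau^2e^{-\tau/2}\le\epsilon$$

for $C_0$ large enough. The number of queries is at most $|G|+C\tau^2(T+1)\le C\tau^{d+9}\Lambda$.

**KL divergence.** Run the algorithm with accuracy $\epsilon'$. With probability $\epsilon'$, replace its output by a draw from $\mathcal N(0,2\kappa R^2I_d)$. The total variation error is then at most $2\epsilon'$.

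Since $\|x\|^2\le2\|x-m_i\|^2+2R^2$, each $p_i$ is at most $2(2\kappa R^2)^{d/2}$ times this Gaussian density. So $\mu\le B\hat p$ with $B=2(2\kappa R^2)^{d/2}/\epsilon'$.

For $1\le t\le B$ we have $t\log t\le(t-1)(1+\log B)$. Applying this to $t=\mu/\hat p$ on the set $\{\mu>\hat p\}$ gives

$$\mathrm{KL}(\mu\,\|\,\hat p)\le(1+\log B)\,\mathrm{TV}(\mu,\hat p)\le2\epsilon'(1+\log B).$$

Taking $\epsilon'=c\,(\epsilon/(\kappa R))^2$ with $c$ small makes this at most $\epsilon$. It changes the query bound only by a constant factor. ∎
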